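\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cH}{\mathcal{H}}

\title{Tempered Fractional Drift and the Information in a Switch: Application to Stochastically Constrained Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the regret of bandits with switching costs in the stochastically constrained regime, where an oblivious adversary moves the mean losses but keeps their gaps fixed. With $K$ arms and $T$ rounds, the minimax regret is $\Theta(K^{1/3}T^{2/3}/\ln(eT/K))$, which is of smaller order than the adversarial rate. With two arms and a gap $\Delta\le1/32$, the optimal asymptotic regret is $\Theta(\ln T/(\Delta^2\ln^3(1/\Delta)))$. The corresponding sum over $K$ arms is optimal up to a factor $\mathcal O(\ln\ln K)$. The lower bounds come from a bounded drift generated by tempered fractional memory. The upper bounds come from a test that turns one randomly timed switch into logarithmically many randomized comparisons. We also prove that every policy with adversarial regret at most $T^{1-\beta}$ pays an extra factor $\Omega(\beta\ln(1/\Delta))$, so no policy is rate-optimal in both regimes. For switchback experiments with $S$ switches, the same tools give the optimal error exponent $\Theta(S\Delta^2\ln^3(eT/S))$ for small effects.
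\end{abstract}

\section{Introduction}\label{sec:intro}

Comparing actions against a moving baseline is a basic difficulty in sequential learning. A learner that stays with one action cannot separate its quality from the state of the environment, so it has to switch, and switches are often expensive. The \emph{stochastically constrained} bandit \cite{wei,rouyer} isolates this difficulty. Arm $i$ has mean loss $\nu_t+\Delta_i$ in round $t$, where the drift $\nu_t$ is arbitrary and the gaps $\Delta_i$ are fixed. This paper finds the optimal regret in that model when each switch costs one unit.

For adversarial losses, Arora et al.\ \cite{arora} obtained regret of order $T^{2/3}$ by batching. Dekel et al.\ \cite{dekel} proved the lower bound $\Omega(K^{1/3}T^{2/3}/\ln T)$ with a multiscale random walk, whose gaps are constant unless the losses are clipped. Gan \cite{gan} recently showed that the adversarial minimax regret is $\Theta(K^{1/3}T^{2/3}/\ln^{2/3}(2+T/K))$ for $K\le T$. That algorithm switches at random times and gives more weight to observations near a switch.

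For constant gaps, Rouyer et al.\ \cite{rouyer} proved the bound $\mathcal O((K^{2/3}T^{1/3}+\ln T)\sum_{i\ne i^*}\Delta_i^{-1})$, where $i^*$ is the best arm, and left the optimal rate open. Amir et al.\ \cite{amir} improved the bound for two arms to $\mathcal O(\min\{\Delta^{-2}\ln T,T^{2/3}\})$. They also proved a lower bound $\widetilde\Omega(\min\{\Delta^{-2},T^{2/3}\})$ for policies with worst-case regret $\mathcal O(T^{2/3})$. This lower bound does not grow with $T$ when $\Delta$ is fixed. Three questions therefore remain. Is $\Delta^{-2}\ln T$ the right rate? Are constant gaps as hard as adversarial losses? Can one policy be optimal in both regimes? The answer to each is no.

Our starting point is the memory kernel of tempered fractional gradient descent \cite{naifar}, which weights the past by fractional binomial coefficients times an exponential. We give this memory to the environment:
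\[
W_t=\sum_{j\ge1}|w_j|e^{-\lambda j}W_{t-j}+\sigma\xi_t,\qquad |w_j|=\left|\binom{1/2}{j}\right|.
\]
The information about an arm is then controlled by the tempered half-derivative of the sequence that records when the arm is played. Order $1/2$ gives each time scale the same share of this information. Tempering leaves $\log_2(1/\lambda)$ scales, however long the horizon. This leads to three contributions.

1. \textbf{Minimax Rate}: The minimax regret under constant gaps is $\Theta(K^{1/3}T^{2/3}/\ln(eT/K))$ for all $2\le K\le T$ (Theorems \ref{thm:lower} and \ref{thm:upper}).

2. \textbf{Gap-Dependent Rate}: Regret $\mathcal O(\sum_{i\ne i^*}\ln T/(\Delta_i^2\ln^3(e/\Delta_i)))$ is attainable. For gaps at most $1/32$, this is asymptotically optimal up to a factor $\mathcal O(\ln\ln(8K))$. The factor is an absolute constant for two arms, for equal positive gaps, and whenever the smallest positive gap is at most $K^{-2}$.

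3. \textbf{Price of Robustness}: On two arms, a policy with adversarial regret at most $T^{1-\beta}$ has asymptotic regret $\Omega(\beta\ln T/(\Delta^2\ln^2(1/\Delta)))$ under constant gaps (Theorem \ref{thm:robust}).

Several ingredients are borrowed. Tempered fractional noise is a known time series model \cite{meerschaert}. Its half-order version is used for private counting and learning \cite{fichtenberger,choquette}. Our restart rule resembles the noisy thresholds of differential privacy \cite{dwork}. A power $3/2$ of the logarithm also governs the uniform error of private counting \cite{bairaktari}, and our test is related in spirit to the attacks behind such lower bounds. The change of measure follows \cite{lai,dekel}, and the algorithm combines elimination \cite{karnin} with a knockout tournament \cite{falahatgar}. To our knowledge, the horizon-free information bound (Lemma \ref{lem:info}) and the matching test (Lemma \ref{lem:compare}) are new.

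\subsection*{Comparative Advantages}
\begin{itemize}
\item \textbf{Vs.\ Adversarial Algorithms}: Under constant gaps, our worst-case bound improves on that of \cite{gan} by a factor of order $\ln^{1/3}(eT/K)$.
\item \textbf{Vs.\ Best-of-Both-Worlds Algorithms}: Our two-arm bound improves on that of \cite{amir} by a factor of order $\ln^3(1/\Delta)$. We give up the adversarial guarantee, and Theorem \ref{thm:robust} shows that this is necessary.
\item \textbf{Vs.\ the Multiscale Random Walk}: For fixed $K$, our minimax lower bound has the order of \cite{dekel}. Our drift, however, has exactly constant gaps, and its information per switch does not depend on $T$. This is what allows lower bounds that grow like $\ln T$.
\end{itemize}

Section \ref{sec:prelim} defines the drift and the test, and Section \ref{sec:assumptions} states the model. Section \ref{sec:results} proves the lower bounds and analyzes the test. Section \ref{sec:impl} gives the algorithm and its regret. Section \ref{sec:app} treats switchback experiments, and Section \ref{sec:conc} lists what remains open.

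\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line. Put
\[
h(x)=\frac{1}{x^2\ln^3(e/x)},\qquad 0<x\le1.
\]
For $0<y\le x\le1$ we have $1\le\ln(e/y)/\ln(e/x)\le1+\ln(x/y)$, and hence
\begin{equation}\label{eq:h}
(y/x)^2h(y)\le h(x)\le C(y/x)h(y).
\end{equation}
In particular, $h\ge c$. Besides the inequalities of Pinsker and Azuma--Hoeffding, we use two standard facts. A sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff). For any laws $P,P'$ and event $A$,
\begin{equation}\label{eq:bh}
P(A)+P'(A^c)\ge\tfrac12e^{-\KL(P\|P')}
\end{equation}
(Bretagnolle--Huber, see \cite[Theorem 14.2]{lattimore}).

\begin{definition}[Regret with Switching Costs]
In round $t\le T$, a policy plays $a_t\in\{1,\dots,K\}$ and observes only $\ell_t(a_t)\in[0,1]$. It may randomize and may know $T$. Write $\mu_t(i)=\E\ell_t(i)$ and $S_T=\sum_{t=2}^T\one\{a_t\ne a_{t-1}\}$. The regret is
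\[
\E\Big[\sum_{t=1}^T\mu_t(a_t)+S_T\Big]-\min_i\sum_{t=1}^T\mu_t(i).
\]
Let $N_i$ be the number of plays of arm $i$, and let $M_i$ be the number of maximal runs of consecutive plays of $i$. Thus $\sum_iM_i=S_T+1$.
\end{definition}

\begin{definition}[Tempered Half-Derivative]
For $\lambda>0$ and a sequence $x_1,x_2,\dots$, let
\[
(D_\lambda x)_t=x_t-\sum_{j=1}^{t-1}|w_j|e^{-\lambda j}x_{t-j}.
\]
Since $1-\sum_{j\ge1}|w_j|z^j=(1-z)^{1/2}$, this operator multiplies generating functions by $(1-e^{-\lambda}z)^{1/2}$. We take only the kernel from \cite{naifar} and prove the estimates that we need.
\end{definition}

\begin{definition}[Restarted Drift]\label{def:drift}
Fix an integer $J\ge1$ and set
\[
\lambda=2^{-J},\qquad\sigma=\frac1{128J},\qquad q=100J,\qquad p(x)=\frac1{1+e^{-q(|x|-1/16)}}.
\]
Time is divided into epochs. In each epoch, with time counted from its start, $W$ solves $D_\lambda W=\sigma\xi$ for fresh independent standard Gaussians $\xi_t$. After round $t$, draw $\rho_t\sim\mathrm{Bernoulli}(p(W_t))$, and end the epoch if $\rho_t=1$.

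Let $\phi(x)=\max\{-1/8,\min\{x,1/8\}\}$. For $\theta\in[-1/8,1/8]^K$, the environment $\theta$ draws, given $W$, independent Bernoulli losses with means $\frac12+\phi(W_t)+\theta_i$. Write $P_\theta$ for the law of the policy's random seed, actions and observed losses.
\end{definition}

\begin{definition}[Probe and Comparison]\label{def:probe}
A \emph{probe} of depth $J$ from arm $a$ to arm $b$ occupies $4^J$ consecutive \emph{cells} of $64J$ rounds each. The cells are the leaves, in time order, of a complete $4$-ary tree with root $v_0$. Draw independent uniform digits $\tau_1,\dots,\tau_J\in\{1,2,3,4\}$, and let $v_j$ be child number $\tau_j$ of $v_{j-1}$. Play $a$ before the cell $v_J$, and play $b$ from the start of that cell onward.

On observing a loss $\ell$, record a fresh $\mathrm{Bernoulli}(\ell/2)$ bit. Let $m(v)$ be the largest number of ones in a cell under the node $v$. Let $v_j'$ and $v_j''$ be the first and third children of $v_{j-1}$. With $\psi(x)=\max\{-1,\min\{x/2048,1\}\}$, the probe returns
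\[
Z=\sum_{j=1}^J\big(\one\{\tau_j=2\}-\one\{\tau_j=4\}\big)\,\psi\big(m(v_j'')-m(v_j')\big).
\]
The procedure $\mathrm{Compare}(a,b;J,n)$ runs $n$ probes from $a$ to $b$, with total output $Z^+$, and $n$ probes from $b$ to $a$, with total output $Z^-$. It returns
\[
V=(Z^+-Z^-)/\sqrt{4nJ}.
\]
Its \emph{winner} is $a$ if $V>0$, and $b$ otherwise. It uses $128nJ4^J$ rounds and at most $4n$ switches, including a possible switch on entry.
\end{definition}

When $\tau_j=2$, the switch falls between $v_j'$ and $v_j''$. When $\tau_j=4$, both nodes are played with $a$. Each level of the tree is therefore a randomized experiment, and all levels share one switch.

\section{Assumptions}\label{sec:assumptions}

\begin{assumption}[Oblivious Losses]\label{as:obl}
The vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are independent of each other and of the policy's random seed. Their laws are fixed in advance and are otherwise arbitrary.
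\end{assumption}

\begin{assumption}[Constant Gaps]\label{as:gap}
There are numbers $\nu_t$ and a vector $\bD$ with $\min_i\Delta_i=0$ such that $\mu_t(i)=\nu_t+\Delta_i$ for all $t$ and $i$.
\end{assumption}

The regret then equals $\E[\sum_t\Delta_{a_t}+S_T]$. For a given policy, $R_T(\bD)$ denotes its supremum over all such instances with gap vector $\bD$. Random drifts drawn in advance, such as that of Definition \ref{def:drift}, are covered by conditioning on the drift.

If $\bD$ has a unique zero $i^*$, put $\cH(\bD)=\sum_{i\ne i^*}h(\Delta_i)$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. A policy, given for every horizon, is \emph{consistent} if $R_T(\bD)=o(T^a)$ for every such $\bD$ and every $a>0$.

\section{Main Results}\label{sec:results}

\begin{lemma}[Tempered Kernel Bounds]\label{lem:kernel}
Let $J\ge1$ be an integer, $\lambda=2^{-J}$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] If $D_\lambda W=\sigma\xi$ with independent standard Gaussians $\xi_t$, then $\mathrm{Var}(W_t)\le2J\sigma^2$ for all $t$.
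\item[(b)] If a finite binary sequence $x$ has $N$ ones in $M$ runs, then $\|D_\lambda x\|_2^2\le5(\lambda N+JM)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $W_t=\sigma\sum_{j<t}b_je^{-\lambda j}\xi_{t-j}$, where $\sum_jb_jz^j=(1-z)^{-1/2}$. From $b_0=1$ and $b_j/b_{j-1}=(2j-1)/(2j)$, induction gives $b_j^2\le1/(2j+1)$. Hence
\[
\frac{\mathrm{Var}(W_t)}{\sigma^2}\le1+\frac12\ln\frac1{1-e^{-2\lambda}}\le1+\frac12\ln\Big(1+\frac1{2\lambda}\Big)\le2J.
\]

(b) Extend $x$ by zeros and let $\hat x(\omega)=\sum_tx_te^{\mathrm it\omega}$. By Parseval's identity,
\[
\|D_\lambda x\|_2^2\le\frac1{2\pi}\int_{-\pi}^\pi|1-e^{-\lambda+\mathrm i\omega}|\,|\hat x|^2d\omega\le\frac1{2\pi}\int_{-\pi}^\pi(\lambda+|\omega|)|\hat x|^2d\omega.
\]
If $\pi2^{-j-1}<|\omega|\le\pi2^{-j}$, then $|1-e^{\mathrm i2^j\omega}|^2\ge2$. So on $[-\pi,\pi]$,
\[
|\omega|\le\pi\lambda+\frac\pi2\sum_{j=0}^{J-1}2^{-j}|1-e^{\mathrm i2^j\omega}|^2.
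\]
For an integer $k\ge1$, Parseval's identity and the triangle inequality give
\[
\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\mathrm ik\omega}|^2|\hat x|^2d\omega=\sum_t|x_t-x_{t-k}|\le2kM.
\]
Altogether, $\|D_\lambda x\|_2^2\le(1+\pi)\lambda N+\pi JM$.
\end{proof}

Clipping alone would not make the drift hard enough. Over a long horizon, a policy could wait for a clipped stretch and compare the arms there, against a known baseline. The restarts end such stretches quickly, and their soft threshold reveals little.

\begin{lemma}[Information per Switch]\label{lem:info}
In Definition \ref{def:drift}, let $\theta$ and $\theta'$ differ only in coordinate $i$, with $d=|\theta_i-\theta_i'|\le1/16$. For every policy and every horizon,
\[
\KL(P_\theta\|P_{\theta'})\le Ce^{100Jd}\,d^2J^3\,\E_\theta[M_i+\lambda N_i].
\]
\end{lemma}

\begin{proof}
Condition on the seed, so that the policy is deterministic. Let $x_t=\one\{a_t=i\}$ and $Q=\sum_{t\le T}x_t\rho_t$. Expectations are taken under $\theta$. Note that $\E Q=\E\sum_tx_tp(W_t)$.

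\emph{Counting restarts.} Let $\widetilde W$ be the process without restarts. Lemma \ref{lem:kernel}(a) gives $\mathrm{Var}(\widetilde W_t)\le1/(8192J)$, so
\[
\E p(\widetilde W_t)\le\Prob(|\widetilde W_t|>1/32)+e^{-q/32}\le2e^{-4J}+e^{-3J}\le\lambda/2.
\]
Continue the drift beyond round $T$. By a union bound, a new epoch lasts at least $1/\lambda$ rounds with probability at least $1/2$, independently of the past. Let $Q'$ count the rounds $t\le T$ with $x_t\rho_t=1$ that are followed by such an epoch. Then $\E Q'\ge\E Q/2$. These rounds are at least $1/\lambda$ apart, so a run of length $k$ contains at most $1+\lambda k$ of them. Therefore
\begin{equation}\label{eq:Q}
\E Q\le2\E[M_i+\lambda N_i].
\end{equation}

\emph{Chain rule.} Add $X_t=W_t+\theta_{a_t}$ and $\rho_t$ to the record of round $t$, using $\theta'$ in place of $\theta$ in the second environment. This can only increase the divergence. The chain rule gives three terms per round.

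First, given the past record, $X_t$ is Gaussian with variance $\sigma^2$ and mean
\[
\theta_{a_t}+\sum_j|w_j|e^{-\lambda j}(X_{t-j}-\theta_{a_{t-j}}),
\]
where the sum covers the earlier rounds of the current epoch. Replacing $\theta$ by $\theta'$ changes this mean by $\pm d(D_\lambda x)_t$, with $D_\lambda$ applied within the epoch. Cutting $x$ at the ends of epochs leaves at most $M_i+Q$ runs. By Lemma \ref{lem:kernel}(b), these terms sum to at most
\begin{equation}\label{eq:gauss}
\frac{5d^2}{2\sigma^2}\,\E[\lambda N_i+J(M_i+Q)].
\end{equation}

Second, $\rho_t$ is Bernoulli with mean $p(X_t-\theta_{a_t})$. Its log-odds $u,u'$ in the two environments satisfy $|u-u'|\le qdx_t$. With $F(u)=\ln(1+e^u)$, the divergence is $F(u')-F(u)-F'(u)(u'-u)$. Since $F''(v)\le F'(v)\le e^{|v-u|}F'(u)$, it is at most $\frac12q^2d^2e^{qd}x_tp(W_t)$. These terms sum to at most $\frac12q^2d^2e^{qd}\,\E Q$.

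Third, the observed loss is Bernoulli with mean $\frac12+\phi(X_t-\theta_{a_t})+\theta_{a_t}\in[\frac14,\frac34]$. The two means differ by at most $d$, so the divergence is at most $6d^2$. The means are equal unless $x_t=1$ and $|W_t|>1/16$, and in that case $p(W_t)\ge1/2$. These terms sum to at most $12d^2\,\E Q$.

Adding the three bounds and using \eqref{eq:Q} proves the lemma.
\end{proof}

\begin{theorem}[Regret Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For $2\le K\le T$, every policy has $\sup_{\bD}R_T(\bD)\ge cK^{1/3}T^{2/3}/\ln(eT/K)$.
\item[(b)] Let $\bD\in[0,1/32]^K$ have a unique zero. Every consistent policy has
\[
\liminf_{T\to\infty}\frac{R_T(\bD)}{\ln T}\ge\frac{c\,\cH(\bD)}{\ln\ln(8K)}.
\]
The factor $\ln\ln(8K)$ can be dropped if $\max_i\Delta_i\le\sqrt{\Delta_{\min}}$ or $\Delta_{\min}\le K^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
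(a) Take $J=\lceil\log_2(2T/K)\rceil$, so that $\lambda T\le K$. Let $d=c_1(K/T)^{1/3}/J$ for a small constant $c_1\le1/100$. Let $P_0$ correspond to $\theta=0$. Let $P_i$ correspond to $\theta_i=-d$, with all other coordinates zero. It suffices to find an environment with regret at least $dT/4$.

If $\E_0S_T\ge dT$, then $\theta=0$ is such an environment. Otherwise, Lemma \ref{lem:info} gives
\[
\frac1K\sum_i\KL(P_0\|P_i)\le\frac{Cd^2J^3(dT+1+K)}K\le C\big(c_1^3+c_1^2J(K/T)^{2/3}\big)\le\frac18
\]
for small $c_1$, because $J(K/T)^{2/3}$ is bounded. By the inequalities of Pinsker and Jensen, $K^{-1}\sum_i\E_iN_i\le T/K+T/4\le3T/4$. Hence some $P_i$ gives regret at least $dT/4$.

(b) Fix $0<\varepsilon\le1/32$ and let $I_\varepsilon=\{i:\varepsilon\le\Delta_i\le\sqrt\varepsilon\}$. Take $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\theta=\bD$. For $i\in I_\varepsilon$, obtain $\theta'$ by changing $\theta_i$ to $-\Delta_i$, and let $\bD'$ be its gap vector. Under $\theta'$, every arm other than $i$ has gap at least $\Delta_i$. Applying \eqref{eq:bh} to the event $\{N_i>T/2\}$ gives
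\[
R_T(\bD)+R_T(\bD')\ge\tfrac14\Delta_iT\,e^{-\KL(P_\theta\|P_{\theta'})}.
\]
By consistency, the divergence is at least $(1-o(1))\ln T$. Here $d=2\Delta_i$, $Jd\le C$, $\lambda\le\Delta_i$ and $J\le C\ln(e/\Delta_i)$. Lemma \ref{lem:info} therefore yields
\[
\E_\theta[M_i+\Delta_iN_i]\ge(c-o(1))h(\Delta_i)\ln T.
\]
The left sides sum to at most $R_T(\bD)+1$. So the limit inferior is at least $c\sum_{i\in I_\varepsilon}h(\Delta_i)$.

Now take $\varepsilon=\Delta_{\min}$. If $\max_i\Delta_i\le\sqrt\varepsilon$, then $I_\varepsilon$ contains every suboptimal arm. If $\varepsilon\le K^{-2}$, then \eqref{eq:h} shows that each suboptimal arm outside $I_\varepsilon$ has $h(\Delta_i)\le Ch(\varepsilon)/K$. In both cases the sum over $I_\varepsilon$ is at least $c\cH(\bD)$. If $\varepsilon>K^{-2}$, then $\mathcal O(\ln\ln(8K))$ of the sets $I_\varepsilon,I_{\varepsilon^{1/2}},I_{\varepsilon^{1/4}},\dots$ cover all suboptimal arms, and we use the one with the largest sum.
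\end{proof}

\begin{theorem}[Price of Robustness]\label{thm:robust}
Let $K=2$ and $\beta\in(0,1)$. Suppose that, for all large $T$, a policy has regret at most $T^{1-\beta}$ on every deterministic loss sequence. Then, for $0<\Delta\le1/64$,
\[
\liminf_{T\to\infty}\frac{R_T((0,\Delta))}{\ln T}\ge\frac{c\,\beta}{\Delta^2\ln^2(1/\Delta)}.
\]
\end{theorem}

\begin{proof}
Choose $J$ with $1/(4\Delta)<2^J\le1/(2\Delta)$. Set $\lambda=2^{-J}$, $\sigma^2=1/(1024J)$ and $d=4\Delta$. Generate $W$ from $D_\lambda W=\sigma\xi$ in independent epochs, now of fixed length $2^J$. Consider two environments $P,P'$ with Bernoulli losses. In both, arm 1 has mean $\frac12+\phi(W_t)$. Arm 2 has mean
\[
\tfrac12+\phi(W_t)+\Delta\quad\text{under }P,\qquad\tfrac12+\phi(W_t-d)+\Delta\quad\text{under }P'.
\]
Thus $P$ has constant gaps $(0,\Delta)$. The adversarial guarantee applies in both environments, by conditioning on the realized losses.

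\emph{Divergence.} Let $x_t=\one\{a_t=2\}$. Record $X_t=W_t$ under $P$ and $X_t=W_t-dx_t$ under $P'$. Given $X_t$ and $a_t$, the loss has the same law in both environments. Only the term \eqref{eq:gauss} remains, now with $Q\le M_2+\lambda N_2$. As $\lambda<4\Delta$,
\begin{equation}\label{eq:klrobust}
\KL(P\|P')\le C\Delta^2J^2\big(R_T((0,\Delta))+1\big).
\end{equation}

\emph{Regret under $P'$.} Let $g_t$ be the mean of arm 1 minus that of arm 2, given $W$. Then $|g_t-\Delta|\le2\Delta$, and $g_t-\Delta=2\Delta$ whenever $|W_t|\le1/16$. That event has probability at least $1/2$, by Lemma \ref{lem:kernel}(a) and Chebyshev's inequality. So $\E'g_t\ge\Delta$.

Let $y_t=1-x_t$, and let $\bar y_t$ be its value in the first round of the epoch containing $t$. Then $\bar y_t$ is independent of $g_t$, and $\sum_t|y_t-\bar y_t|\le2^JS_T$. Hence
\[
\E'\sum_ty_t(g_t-\Delta)\ge\E'\sum_t\bar y_t(g_t-\Delta)-2\Delta2^J\,\E'S_T\ge-\E'S_T.
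\]
It follows that $\Delta\E'N_1\le\E'[\sum_ty_tg_t+S_T]\le T^{1-\beta}$.

Under $P$ we also have $\Delta\E N_2\le T^{1-\beta}$. Markov's inequality and \eqref{eq:bh}, applied to $\{N_2>T/2\}$, give $\KL(P\|P')\ge\ln(\Delta T^\beta/8)$. Combining this with \eqref{eq:klrobust} proves the theorem.
\end{proof}

Lemma \ref{lem:info} allows information of order $d^2J^2$ at each of $J$ scales. The probe collects this amount against every drift. The reason is that subtree maxima can only decrease along a path, so most levels have small differences.

\begin{lemma}[Power of a Comparison]\label{lem:compare}
Under Assumptions \ref{as:obl}--\ref{as:gap}, let $\Delta=\Delta_b-\Delta_a\ge0$ and $\gamma=2^{-20}\sqrt{nJ}\min\{1,J\Delta\}$. Conditionally on the past, the output of $\mathrm{Compare}(a,b;J,n)$ satisfies
\begin{equation}\label{eq:tails}
\Prob(V\le-x)\le e^{-x^2}\quad(x\ge0),\qquad\Prob(V\le\gamma)\le4e^{-\gamma^2}.
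\end{equation}
If $\Delta_a\ge\Delta_b$, the same holds for $-V$ with $\Delta=\Delta_a-\Delta_b$. In either case, for an absolute constant $C_0$,
\begin{equation}\label{eq:winner}
\E\Delta_{\mathrm{winner}}\le\min\{\Delta_a,\Delta_b\}+C_0(nJ^3)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Coupling.} The digits fix the schedule of arms. Given the schedule, the recorded bits are independent with means $\mu_t(a_t)/2$. We may therefore generate them as $Y_t(a_t)$, where $Y_t(i)=\one\{U_t\le\mu_t(i)/2\}$ and the $U_t$ are independent uniforms, independent of the digits. Then $Y_t(b)\ge Y_t(a)$.

In each probe, let $m_0$ and $Z_0$ be the values of $m$ and $Z$ computed from the bits of its first arm throughout. Let $V_0$ be the resulting value of $V$. Given all the $U_t$, the difference $d_j=m_0(v_j'')-m_0(v_j')$ depends only on the earlier digits. So $\sqrt{4nJ}\,V_0$ is a sum of $2nJ$ martingale differences in $[-1,1]$, and
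\begin{equation}\label{eq:null}
\Prob(V_0\le-x)\le e^{-x^2}.
\end{equation}

The statistics $Z$ and $Z_0$ differ only at levels with $\tau_j=2$, where $v_j''$ is played with the second arm. In a probe from $a$ to $b$, each such change raises $Z$ or leaves it fixed. In a probe from $b$ to $a$, it lowers $Z$ or leaves it fixed. Thus
\[
V\ge V_0+A/\sqrt{4nJ},
\]
where $A\ge0$ is the total of $Z-Z_0$ over the probes from $a$ to $b$. This proves the first bound in \eqref{eq:tails}. We now bound $A$ from below, using only those probes. Put $\eta=\min\{1,J\Delta\}$.

\emph{Good probes.} Call a probe good if every cell contains at least $16J$ zeros among the bits $Y_t(a)$. By Hoeffding's inequality, a probe fails to be good with probability at most $4^Je^{-8J}\le e^{-6J}$. So the number $n'$ of good probes is at least $n/2$, except with probability $2^ne^{-3nJ}\le e^{-2nJ}$. Condition on bits $Y(a)$ for which $n'\ge n/2$.

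\emph{Useful levels.} Define a success at level $j$ as follows. If $|d_j|\le1024$, success means $\tau_j=2$, and we then call the level useful. If $|d_j|>1024$, success means that $v_j$ is whichever of $v_j',v_j''$ has the smaller value of $m_0$. In both cases, success has probability $1/4$ given the earlier digits. The number of successes in good probes is therefore binomial. It is at least $n'J/8$, except with probability $e^{-nJ/64}$.

A success of the second kind gives $m_0(v_j)<m_0(v_{j-1})-1024$. The sequence $m_0(v_j)$ is nonincreasing and lies in $[0,64J]$, so each probe has at most $J/16$ such successes. This leaves at least $n'J/16\ge nJ/32$ useful levels in good probes.

\emph{Signal.} Condition also on the digits. The subtrees $v_j''$ of useful levels are disjoint, since the path continues through the second child. In each of them, fix a cell that attains $m_0(v_j'')$. Each zero of $Y(a)$ in this cell is a one of $Y(b)$ independently, with probability at least $\Delta/2$. So the maximum rises by at least one with probability at least $1-e^{-8J\Delta}\ge\eta/2$. Because $|d_j|\le1024$, such a rise adds at least $1/2048$ to $A$. By the Chernoff bound, there are at least $nJ\eta/128$ rises, except with probability $e^{-nJ\eta/512}$.

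Each of the three exceptional probabilities is at most $e^{-\gamma^2}$. Outside these events, $A\ge2^{-18}nJ\eta$, so $V\ge V_0+2\gamma$. With \eqref{eq:null}, this proves the second bound in \eqref{eq:tails}. Exchanging the two groups of probes gives the statement for $-V$.

Finally, the expected excess gap of the winner is at most $4\Delta e^{-\gamma^2}$. If $J\Delta\le1$, then $\Delta=2^{20}\gamma(nJ^3)^{-1/2}$, and $\gamma e^{-\gamma^2}\le1$. Otherwise, $\Delta e^{-\gamma^2}\le\gamma^{-3}\le C(nJ^3)^{-1/2}$. This proves \eqref{eq:winner}.
\end{proof}

\section{Implementation}\label{sec:impl}

The algorithm has phases $r=1,\dots,r_*$ with confidence parameters $\delta_r\le1/e$. For a sufficiently large absolute constant $C_1$, set
\[
\varepsilon_r=2^{-r},\qquad J_r=\lceil r/4\rceil,\qquad n_r=\lceil C_14^r/J_r^3\rceil.
\]
Then $n_r\le Ch(\varepsilon_r)$ and $J_r\varepsilon_r\le1$. A probe of depth $J_r$ lasts $64J_r4^{J_r}\le C/\varepsilon_r$ rounds. Table \ref{tab:alg} gives the steps.

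\begin{table}[htbp]
\centering
\caption{Elimination with Probes. Steps 2 and 3 form phase $r$.}\label{tab:alg}
\begin{tabular}{|l|p{0.72\textwidth}|}
\hline
\textbf{Step}&\textbf{Action}\\
\hline
1. Initialize&Set $A_1=\{1,\dots,K\}$.\\
\hline
2. Knockout&List $A_r$, with each arm appearing once or twice, so that the length is the smallest power of two that is at least $|A_r|$. In stage $k=1,2,\dots$, pair the entries and keep the winner of $\mathrm{Compare}(\cdot,\cdot;J_r,\lceil(3/2)^kn_r\rceil)$ from each pair. The last entry is the champion $\hat a_r$.\\
\hline
3. Eliminate&For each $i\in A_r\setminus\{\hat a_r\}$, run $\mathrm{Compare}(\hat a_r,i;J_r,\lceil n_r\ln(1/\delta_r)\rceil)$ and remove $i$ if $V>\sqrt{\ln(1/\delta_r)}$. The remaining arms form $A_{r+1}$.\\
\hline
4. Commit&After phase $r_*$, play $\hat a_{r_*}$ until the end.\\
\hline
\end{tabular}
\end{table}

\paragraph*{Step-by-Step Explanation} Step 2 finds a nearly best active arm, and Step 3 removes the arms that are clearly worse than it. A phase with one active arm takes no rounds. Play stops at round $T$. For the analysis, we extend the instance beyond $T$ with the same gaps and let all phases finish. This only adds nonnegative costs.

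\begin{lemma}[Analysis of One Phase]\label{lem:phase}
Condition on the past at the start of phase $r$. Let $G_r=\min_{i\in A_r}\Delta_i$ and $e_i=\Delta_i-G_r$. Let $\Gamma_r$ be the number of switches in the phase plus the sum of $e_{a_t}$ over its rounds.
\begin{enumerate}
\item[(a)] $\E e_{\hat a_r}\le\varepsilon_r/64$.
\item[(b)] A given active arm with $e_i=0$ is removed with probability at most $\delta_r$. Moreover, $\E[G_{r+1}-G_r]\le\delta_r\varepsilon_r$.
\item[(c)] An active arm with $e_i\ge2\varepsilon_r$ survives with probability at most $1/32$.
\item[(d)] $\E\Gamma_r\le Ch(\varepsilon_r)\ln(1/\delta_r)\sum_{i\in A_r}(1+e_i/\varepsilon_r)$, and $\Gamma_r=0$ if $|A_r|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:winner}, stage $k$ raises both the minimum and the average of $e$ over the list by at most $C_0C_1^{-1/2}(2/3)^{k/2}\varepsilon_r$ in expectation. These amounts sum to at most $\varepsilon_r/64$ for large $C_1$. The minimum starts at zero.

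(b) Fix an active arm with $e_i=0$. Given the champion, the first bound in \eqref{eq:tails}, applied to $-V$, shows that this arm is removed with probability at most $\delta_r$. If it stays, then $G_{r+1}=G_r$. Otherwise $G_{r+1}-G_r\le e_{\hat a_r}$, because the champion survives. Now use (a).

(c) By (a), $e_{\hat a_r}\le\varepsilon_r$ with probability at least $63/64$. In that case, $\Delta_i-\Delta_{\hat a_r}\ge\varepsilon_r$. For large $C_1$, the comparison in Step 3 then has
\[
\gamma\ge2^{-20}\sqrt{C_1\ln(1/\delta_r)}\ge3\sqrt{\ln(1/\delta_r)}\ge3.
\]
By \eqref{eq:tails}, arm $i$ survives it with probability at most $4e^{-9}<1/64$.

(d) Let $\bar e$ be the average of $e$ over $A_r$. Stage $k$ has at most $2^{1-k}|A_r|$ comparisons, and hence at most $C(3/4)^k|A_r|n_r$ probes. By the proof of (a), the average of $e$ over its list has expectation at most $2\bar e+\varepsilon_r$. A probe between $a$ and $b$ contributes at most $2+C(e_a+e_b)/\varepsilon_r$ to $\Gamma_r$. Summing over $k$, Step 2 costs at most $Cn_r|A_r|(1+\bar e/\varepsilon_r)$ in expectation. By (a), Step 3 costs at most $Cn_r\ln(1/\delta_r)\sum_{i\in A_r}(1+e_i/\varepsilon_r)$ in expectation.
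\end{proof}

\begin{theorem}[Regret Upper Bounds]\label{thm:upper}
Let $2\le K\le T$ and $\varepsilon_*=(K/T)^{1/3}/\ln(eT/K)$.
\begin{enumerate}
\item[(a)] With $r_*=1+\lfloor\log_2(1/\varepsilon_*)\rfloor$ and $\delta_r=32^{r-r_*-1}$,
\[
\sup_{\bD}R_T(\bD)\le\frac{CK^{1/3}T^{2/3}}{\ln(eT/K)}.
\]
The same tuning gives $\limsup_{T\to\infty}R_T(\bD)/\ln T\le C\cH(\bD)$ for every $\bD$ with a unique zero.
\item[(b)] With $r_*=T$ and $\delta_r=T^{-2}$, we have $R_T(\bD)\le C\cH(\bD)\ln T$ for every $\bD$ with a unique zero.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Worst case.} Since $G_r$ is nondecreasing, the regret is at most
\[
T\,\E\Delta_{\hat a_{r_*}}+\sum_{r\le r_*}\E\Gamma_r+1.
\]
We have $G_1=0$ and $\varepsilon_*/2\le\varepsilon_{r_*}\le\varepsilon_*$. Lemma \ref{lem:phase}(a,b) gives
\[
\E\Delta_{\hat a_{r_*}}\le\varepsilon_{r_*}/64+\sum_{r<r_*}\delta_r\varepsilon_r\le\varepsilon_*.
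\]
Let $L_r=\sum_{i\in A_r}(\Delta_i-G_r)$. Then $L_1\le K$, and Lemma \ref{lem:phase}(c) gives $\E L_{r+1}\le2K\varepsilon_r+\E L_r/32$. By induction, $\E L_r\le5K\varepsilon_r$. Lemma \ref{lem:phase}(d) and \eqref{eq:h} now give
\[
\sum_{r\le r_*}\E\Gamma_r\le CK\sum_{r\le r_*}h(\varepsilon_r)(r_*+1-r)\le CKh(\varepsilon_*)\le C\varepsilon_*T.
\]
The last step uses $\ln(e/\varepsilon_*)\ge\frac13\ln(eT/K)$. It also shows that $\varepsilon_*T\ge c$. This proves the first claim.

\emph{Fixed gaps.} Consider either tuning, so that $\ln(1/\delta_r)\le C\ln T$. While $i^*$ is active, $e_i=\Delta_i$. Applying Lemma \ref{lem:phase}(c) from the first phase with $2\varepsilon_r\le\Delta_i$ onward gives, for $i\ne i^*$,
\[
\Prob(i,i^*\in A_r)\le\pi_{i,r}:=\min\{1,(4\varepsilon_r/\Delta_i)^5\}.
\]
In Lemma \ref{lem:phase}(d), the term of $i^*$ is at most that of any other active arm. Hence
\begin{equation}\label{eq:gapcost}
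\sum_r\E[\Gamma_r\one\{i^*\in A_r\}]\le C\ln T\sum_{i\ne i^*}\sum_rh(\varepsilon_r)\Big(1+\frac{\Delta_i}{\varepsilon_r}\Big)\pi_{i,r}\le C\cH(\bD)\ln T.
\end{equation}
For the last step, \eqref{eq:h} bounds the summand by $Ch(\Delta_i)\Delta_i/\varepsilon_r$ when $\varepsilon_r\ge\Delta_i$, and by $Ch(\Delta_i)(\varepsilon_r/\Delta_i)^2$ otherwise. Both series are geometric.

The realized cost $\sum_{t\le T}\Delta_{a_t}+S_T$ never exceeds $2T$. Under tuning (b), $i^*$ is removed with probability at most $1/T$. If it is never removed, then either it becomes the only active arm or the $T$ phases outlast the horizon. So the regret exceeds \eqref{eq:gapcost} by at most $3$, which proves (b).

Under tuning (a), $\delta_r=(\varepsilon_{r_*+1}/\varepsilon_r)^5$. Arm $i^*$ can be removed only while another arm is active. Therefore
\[
\Prob(A_{r_*+1}\ne\{i^*\})\le\sum_{i\ne i^*}\Big(\pi_{i,r_*+1}+\sum_{r\le r_*}\delta_r\pi_{i,r}\Big)\le(r_*+1)\sum_{i\ne i^*}\Big(\frac{4\varepsilon_*}{\Delta_i}\Big)^5.
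\]
For fixed $\bD$ this is $o(1/T)$. Together with \eqref{eq:gapcost}, it proves the second claim of (a).
\end{proof}

\paragraph*{Practical Implications} The algorithm needs no knowledge of the drift or the gaps. The intervals used by a probe are known once its digits are drawn, so it stores only $\mathcal O(J)$ counters. The constants are large and have not been optimized. The results identify rates and make no claim about performance at moderate horizons.

\section{Application to Switchback Experiments}\label{sec:app}

A switchback experiment alternates one system between two treatments. Work on the design of such experiments concentrates on carryover effects \cite{bojinov,hu}. Lemmas \ref{lem:info} and \ref{lem:compare} settle a complementary question: how well a constant effect can be detected under an arbitrary bounded trend when switches are limited.

\subsection*{Setup}
\begin{itemize}
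\item There are two arms and no carryover. Assumptions \ref{as:obl}--\ref{as:gap} hold with gap $\Delta$.
\item A design may be adaptive and randomized, and it makes at most $S$ switches in $T$ rounds.
\item At the end, the design names the better arm. Let $\mathrm{err}(T,S,\Delta)$ be the minimax probability of a wrong answer.
\end{itemize}

\begin{theorem}[Optimal Error Exponent]\label{thm:switchback}
Let $T\ge512$, $4\le S\le T$, $\Lambda=\ln(eT/S)$ and $0<\Delta\le1/(32\Lambda)$. Then
\[
\tfrac14e^{-CS\Lambda^3\Delta^2}\le\mathrm{err}(T,S,\Delta)\le4e^{-cS\Lambda^3\Delta^2}.
\]
\end{theorem}

\begin{proof}
For the upper bound, take $n=\lfloor\min\{S/4,T/512\}\rfloor$, so that $S/1024\le n\le S/4$. Let $J\ge1$ be the largest integer with $128nJ4^J\le T$. By maximality, $J\ge c\Lambda$. Run $\mathrm{Compare}(1,2;J,n)$, make no further switch, and name the winner. Since $\min\{1,J\Delta\}\ge c\Lambda\Delta$, the claim follows from \eqref{eq:tails}.

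For the lower bound, take $J=\lceil\log_2(2T/S)\rceil\le C\Lambda$, $\theta=(0,\Delta)$ and $\theta'=(0,-\Delta)$. Then $d=2\Delta\le1/16$, $Jd\le C$ and $M_2+\lambda N_2\le2S+1$. Lemma \ref{lem:info} bounds the divergence by $CS\Lambda^3\Delta^2$, and \eqref{eq:bh} finishes the proof.
\end{proof}

\subsection*{Key Observations}
\begin{itemize}
\item \textbf{Time Between Switches Helps}: Randomizing $S$ equal periods and applying Hoeffding's inequality gives an exponent of order $S\Delta^2$. The optimal exponent is larger by a factor of order $\ln^3(eT/S)$.
\item \textbf{Adaptivity Is Unnecessary}: Our schedule is drawn before any outcome is seen, while the lower bound covers adaptive designs.
\end{itemize}

\section{Conclusion and Future Work}\label{sec:conc}

Under an arbitrary bounded drift, a switch surrounded by $B$ rounds carries information of order $\Delta^2\ln^3B$ about a small constant gap $\Delta$. Three results make this precise:
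\begin{itemize}
\item \textbf{Tempered Drift}: Half-order memory with tempering and restarts limits the information per switch at every horizon (Lemma \ref{lem:info}).
\item \textbf{Matching Rates}: Randomized comparisons of maxima attain this limit. They give the minimax regret for all $K$ and the optimal gap dependence for two arms (Theorems \ref{thm:lower} and \ref{thm:upper}).
\item \textbf{Separation of the Regimes}: An adversarial guarantee costs at least one of the three logarithms (Theorem \ref{thm:robust}).
\end{itemize}

\textbf{Future Directions} concern what is not proved here:
\begin{itemize}
\item Closing the factor $\ln\ln K$ for many arms with widely spread gaps
\item Matching Theorem \ref{thm:robust} with an adversarially robust algorithm
\item Extending the upper bounds to drifts that depend on past realized losses
\end{itemize}

\end{document}
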